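\documentclass[letterpaper]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\title{Approval Voting on Many Circular Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that voters must settle $d$ circular issues at once, that each voter approves of an arc on each issue, and that among any $m$ voters some $k$ approve of a common platform. What fraction of the voters can be satisfied? For large societies, the product bound of Mazur, Sondjaja, Wright, and Yarnall guarantees $((k-1)/m)^d$. We show that for fixed $2\le k\le m$ the best possible guarantee is $((k-1)/k)^{d+o(d)}$, so the rate at which agreement decays does not depend on $m$. For fixed $k$, the influence of $m$ is at most a factor $d^{O(\log m\log d)}$. It is at least a factor $d^{\Omega(\log m)}$ when $k\ge3$, $m$ is large in terms of $k$, and $d$ is large in terms of both. When $m/k$ is bounded and at least $2$, we also find the logarithm of the best guarantee, up to a constant factor, for all $k$ and $d$. In that range, a fixed fraction of the voters is sure to agree exactly when $k$ has order at least $d\log d$.
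\end{abstract}

\maketitle

\section{Introduction.}

The geometric study of approval voting asks how agreement within small groups forces agreement in a whole society. Berg, Norine, Su, Thomas, and Wollan \cite{Berg} called a society \emph{$(k,m)$-agreeable} if among any $m$ voters some $k$ approve of a common platform, and they found the consequences of this condition for one linear issue. Hardin \cite{Hardin} did the same for one circular issue. Mazur, Sondjaja, Wright, and Yarnall \cite{MSWY} introduced \emph{product societies}, in which several issues are settled together, and showed that the guarantees for the separate issues can be multiplied. They proved sharpness results for $(2,2)$-agreeable societies on the torus and asked what happens for other values of $k$ and $m$.

The question is most pressing when the issues are numerous, since any slack in a product bound compounds. Suppose that a town runs $d$ hourly bus lines and must choose the minute at which each line departs. For each line, each rider can accept some window of minutes, which is an arc on the face of a clock. If three of every four riders can agree on a timetable, the product bound promises a timetable that suits a fraction $2^{-d}$ of a large town. If we know only that three of every hundred can agree, it promises $50^{-d}$. We will see that in both cases the truth is $(2/3)^{d+o(d)}$.

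Write $\alpha(k,m,d)$ for the fraction of voters who are guaranteed to agree in a $(k,m)$-agreeable society with $d$ circular issues. Our main result is that for $2\le k\le m$ and $d\ge2$,
\begin{equation}\label{eq:main}
\Big(\frac{k-1}{k}\Big)^{d}\, d^{-C_k\log m\log d}\ \le\ \alpha(k,m,d)\ \le\ \Big(\frac{k-1}{k}\Big)^{d},
\end{equation}
where $C_k$ depends only on $k$. Thus, as far as the exponential rate is concerned, knowing that \emph{some} $k$ of every $m$ voters agree is as good as knowing that \emph{every} $k$ voters agree. The correction factor cannot be removed. For $k\ge3$, $m\ge m_0(k)$, and $d\ge d_0(k,m)$, we construct societies that fall below the upper bound by a factor $d^{c_k\log m}$, with $c_k>0$. A gap of one factor of $\log d$ remains in the exponent of the correction.

We also allow $k$ to grow with $d$. If $2k\le m\le\lambda k$ for a constant $\lambda$, then for all $k\ge2$ and $d\ge1$,
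\begin{equation}\label{eq:uniform}
\log\frac1{\alpha(k,m,d)}=\Theta_\lambda\left(1+\frac dk\log\Big(2+\frac{k}{\log 2d}\Big)\right).
\end{equation}
These results concern the dependence on the number of issues. They do not determine the exact guarantee for two issues.

Earlier work on this dependence treats linear issues. There, for fixed $k$ and $m$, agreement decays at most polynomially. This follows from the piercing argument of K\'arolyi \cite{Karolyi} (see \cite{REK} for a recent extension), and Abrahams, Lippincott, and Zell \cite{ALZ} obtained the proportion $1/(2d)$ for $(2,3)$-agreeable boxes. K\'arolyi's idea adapts easily to circular issues when $k=2$. For $k\ge3$, information about pairs is no longer enough, because a group of voters on a circle can disagree even though each pair of them agrees. Su and Zerbib \cite{SZ} survey the related piercing problems.

Section \ref{sec:prelim} recalls the known bounds. Section \ref{sec:main} proves \eqref{eq:main} and applies it to mixed societies and to piercing numbers. Section \ref{sec:large} proves \eqref{eq:uniform}, and Section \ref{sec:loss} gives the construction.

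\section{Preliminaries.}\label{sec:prelim}

Our terminology follows \cite{Berg} and \cite{MSWY}. Logarithms are natural unless a base is shown. Let $\T=\R/\Z$. A \emph{$d$-toroidal society} $S$ has a finite nonempty set $V$ of voters, and each voter $v$ has an \emph{approval set}
\[
A_v=A_v^1\times\dots\times A_v^d\subseteq\T^d.
\]
Each $A_v^i$ is a nonempty closed arc, possibly a point or the whole circle. The coordinates are \emph{issues}, and the points of $\T^d$ are \emph{platforms}. We call $\T\setminus A_v^i$ the \emph{gap} of $v$ on issue $i$, and we say that $v$ \emph{rejects} its points and subsets. Gaps are open and connected. A group of voters \emph{agrees} if its members approve of a common platform. So a group fails to agree exactly when its gaps on some issue cover the circle.

The \emph{size} of $S$ is $|S|=|V|$. The \emph{agreement number} $a(S)$ is the size of a largest group that agrees, and $a(S)/|S|$ is the \emph{agreement proportion}. Throughout, $2\le k\le m$. We regard a society of fewer than $m$ voters as $(k,m)$-agreeable, so that the property passes to subsocieties. However, we define $\alpha(k,m,d)$ as the infimum of $a(S)/|S|$ over the $(k,m)$-agreeable $d$-toroidal societies with $|S|\ge m$.

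\begin{theorem}[Hardin \cite{Hardin}]
A $(k,m)$-agreeable society with one circular issue and at least $m$ voters has agreement proportion greater than $(k-1)/m$, and this constant is best possible.
\end{theorem}

The argument of \cite{MSWY} chooses a most popular point on the first issue, keeps the voters who approve of it, and proceeds to the next issue. It is given there for two issues, and repeating it yields the following.

\begin{theorem}[Product Bound \cite{MSWY}]\label{thm:product}
A sufficiently large $(k,m)$-agreeable $d$-toroidal society has agreement proportion greater than $((k-1)/m)^d$.
\end{theorem}

Our basic examples are products of uniform circular societies like those of \cite{Hardin}.

\begin{example}\label{ex:uniform}
Let $h\ge2$ and $M$ be positive integers. Consider the $hM$ open arcs of length $1/h$ that begin at multiples of $1/(hM)$. The society $U(h,M)$ has one voter for each way of choosing one of these arcs as the gap on each of the $d$ issues. Every point of $\T$ lies in $M-1$ or $M$ of the arcs, so the agreement proportion tends to $(1-1/h)^d$ as $M\to\infty$.

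No $k$ open arcs of length $1/k$ cover the circle. Hence $U(k,M)$ is $(k,m)$-agreeable for every $m\ge k$, and
\[
\alpha(k,m,d)\le(1-1/k)^d.
\]
\end{example}

\section{Agreement Numbers with Many Issues.}\label{sec:main}

We will find a large set of voters, together with $k$ points on each circle, such that each of these voters rejects at most one of the points on each issue. A random platform built from these points then satisfies each of them with probability at least $(1-1/k)^d$.

The outline comes from the Sauer--Shelah type lemmas of Huang and Ye \cite{HY}, Kerr and Li \cite{KL}, and Alon, Hanneke, Holzman, and Moran \cite{AHHM}. Roughly, these say that a family of words either displays all patterns on some coordinates, or has a large subfamily that omits a letter in every coordinate. They require a fixed finite alphabet. We have none, because different sets of voters may need to cut the circle in different places. We reconcile the cuts with the moving knife of Dubins and Spanier \cite{DS}.

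\subsection{Cutting one circle.}

An \emph{$h$-partition} is a sequence $0=u_0\le u_1\le\dots\le u_h=1$. Its $h$ \emph{pieces} are the closed intervals $[u_{j-1},u_j]$, which may be degenerate. A voter rejects a real interval if she rejects its image in $\T$.

Fix an integer $h\ge2$ and a number $0<\eta<1$. A nonempty set $W$ of voters is \emph{divided} on issue $i$ if there is an $h$-partition in which each piece is rejected, on that issue, by at least $\eta|W|$ members of $W$.

\begin{lemma}\label{lem:frame}
If $W$ is not divided on issue $i$, then there is a list of $h$ points of $\T$, with repetition allowed, such that fewer than $h\eta|W|$ members of $W$ reject two or more entries of the list on that issue.
\end{lemma}

\begin{proof}
Call a closed real interval \emph{heavy} if at least $\eta|W|$ members of $W$ reject it. Subintervals of heavy intervals are heavy, and no interval of length $1$ is heavy. Since gaps are open, a heavy interval stays heavy when it is slightly enlarged. We may therefore define $y_0=0$ and
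\[
y_{j+1}=\min\{y\ge y_j : [y_j,y]\text{ is not heavy}\}.
\]

We claim that if $j\ge1$ and $0\le y<y_j$, then $[0,y]$ can be cut into $j$ consecutive heavy intervals. This is clear for $j=1$. Suppose it holds for $j$, and let $0\le y<y_{j+1}$. If $y<y_j$, we cut $[0,y]$ into $j$ heavy intervals and append $[y,y]$. Otherwise $[y_j,y]$ is heavy. We have $y_j>0$, since otherwise the whole sequence would be zero. So $[x,y]$ is heavy for some $0\le x<y_j$, and we append this interval to a cutting of $[0,x]$. This proves the claim.

Since $W$ is not divided, the claim gives $y_h\le1$. Hence none of the $h$ intervals
\[
[y_0,y_1],\ \dots,\ [y_{h-2},y_{h-1}],\ [y_{h-1},1]
\]
is heavy. Take the list $y_0,\dots,y_{h-1}$. A voter who rejects $y_a$ and $y_b$, with $a<b$, has a connected gap and so rejects $[y_a,y_b]$ or $[y_b,y_a+1]$. In either case she rejects one of the $h$ intervals above. There are fewer than $h\eta|W|$ such voters.
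\end{proof}

Now take $k$ arbitrary $h$-partitions, and choose one of the $h$ pieces of each, uniformly and independently. Let $\rho(k,h)$ be the least possible probability that the chosen pieces cover $[0,1]$. The second part of the next lemma is needed only in Section \ref{sec:large}.

\begin{lemma}[Moving Knife Lemma]\label{lem:knife}
We have $\rho(k,k)\ge k^{-k}$. If $2\le h\le k/8$, then
\[
\rho(k,h)\ge\exp\big(-4h\,e^{-k/(4h)}\big).
\]
\end{lemma}

\begin{proof}
Let $h=k$. For $j=1,\dots,k$ in turn, select the unused partition whose $j$th piece ends farthest to the right, and take that piece. The piece taken at step $j+1$ begins where the $j$th piece of its own partition ends. This is no later than the end of the piece taken at step $j$. The first piece begins at $0$ and the last ends at $1$, so these pieces cover $[0,1]$. They are all chosen with probability $k^{-k}$.

Now let $h\le k/8$. We reveal the random choices gradually. Each unused partition has a \emph{current} piece, initially its first. We also keep a number $y$, initially $0$, such that every current piece begins at or before $y$. A round proceeds as follows.

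Order the unused partitions by the right endpoints of their current pieces, from left to right. Skip the first $\lceil k/2\rceil$. Ask of the others, in order, whether the current piece is the chosen one, and stop at the first yes. If there is none, the process fails. Otherwise mark that partition as used, and increase $y$ to the right endpoint of its piece if that is larger. The chosen pieces of the used partitions now cover $[0,y]$, and if $y=1$ we have succeeded. If $y<1$, then in every partition that came earlier in the order, replace the current piece by the next one. This is possible, and it preserves the condition on $y$, because the replaced pieces end at or before $y$.

Each round that does not end the process makes at least $k/2$ replacements, and at most $k(h-1)$ are possible in all. So there are at most $2h-1$ rounds. In each of them, at least $k-(2h-2)-\lceil k/2\rceil\ge k/4$ partitions are available for questioning. A piece that receives a no is never current in a later round, so each question has conditional probability at least $1/h$ of a yes. Each round therefore fails with conditional probability at most $e^{-k/(4h)}\le e^{-2}$. The probability of success is at least
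\[
\big(1-e^{-k/(4h)}\big)^{2h}\ge\exp\big(-4h\,e^{-k/(4h)}\big).\qedhere
\]
\end{proof}

\subsection{The main bound.}

In this subsection, $S$ is a $(k,m)$-agreeable $d$-toroidal society, and $h$ is an integer with $2\le h\le k$ and $\rho=\rho(k,h)>0$. We set
\[
\eta=\frac1{2kd},\qquad t=\Big\lceil\frac{2k}{\rho}\log(km)\Big\rceil.
\]
The next lemma is the only step that uses agreeability.

\begin{lemma}\label{lem:step}
Let $W$ be a nonempty set of voters and $I$ a nonempty set of issues. Some $X\subseteq W$ with $|X|\ge\eta^t|W|$ is undivided on at least $|I|/(2k)$ of the issues in $I$.
\end{lemma}

\begin{proof}
Suppose not. Begin with $km$ sets $X_1=\dots=X_{km}=W$, and perform the following step $t$ times. Choose $i\in I$ uniformly at random. For each $b$ such that $X_b$ is divided on $i$, fix an $h$-partition that shows this, and choose one of its pieces uniformly and independently. Replace $X_b$ by the set of its members who reject that piece on issue $i$. Leave the other sets unchanged. Each set always has at least $\eta^t|W|$ members.

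Fix a set $K$ of $k$ indices. Say that a step \emph{separates} $K$ if all the $X_b$ with $b\in K$ are divided on $i$ and their chosen pieces cover $[0,1]$. By our supposition, each of these $k$ sets is undivided on fewer than $|I|/(2k)$ issues of $I$. So, whatever happened earlier, all of them are divided on $i$ with probability at least $1/2$, and the step separates $K$ with probability at least $\rho/2$. The probability that no step separates $K$ is at most
\[
(1-\rho/2)^t\le(km)^{-k}.
\]
There are fewer than $(km)^k$ choices of $K$. Hence in some outcome every $K$ is separated.

In such an outcome, pick a voter $v_b$ from each final set $X_b$. For every $K$, the gaps of the voters $v_b$ with $b\in K$ cover the circle on some issue. Since approval sets are nonempty, no voter has been picked $k$ times. So we have picked at least $m$ distinct voters, and no $k$ of them agree. This is a contradiction.
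\end{proof}

\begin{proposition}\label{prop:general}
With $S$, $h$, and $\rho$ as above,
\[
\frac{a(S)}{|S|}\ge\Big(1-\frac1h\Big)^d\exp\Big(-\frac{12k^2}{\rho}\log m\,\log^2(2kd)\Big).
\]
\end{proposition}

\begin{proof}
Start with $W=V$ and $I=\{1,\dots,d\}$. While $I$ is nonempty, take the set $X$ given by Lemma \ref{lem:step}, and let $J\subseteq I$ consist of the issues on which $X$ is undivided. For each $i\in J$, record the list given by Lemma \ref{lem:frame}. Discard the members of $X$ who reject two or more entries of one of these lists. They number fewer than $dh\eta|X|\le|X|/2$. Let the remaining members be the new $W$, and let $I\setminus J$ be the new $I$.

Each round multiplies $|W|$ by at least $\eta^t/2\ge\eta^{t+1}$, and it multiplies $|I|$ by at most $1-1/(2k)$. So there are at most $1+2k\log d\le2k\log(2kd)$ rounds. Since $k\le m$, we also have $t+1\le(6k/\rho)\log m$. The final set $W$ therefore satisfies
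\[
|W|\ge|S|\exp\Big(-\frac{12k^2}{\rho}\log m\,\log^2(2kd)\Big).
\]
On every issue, each member of $W$ rejects at most one entry of the recorded list. Choose an entry of each list uniformly and independently. Each member of $W$ approves of the resulting platform with probability at least $(1-1/h)^d$, so some platform is approved by at least $(1-1/h)^d|W|$ voters.
\end{proof}

\begin{theorem}[Many-Issue Society Theorem]\label{thm:main}
Let $2\le k\le m$ and $d\ge1$. Every $(k,m)$-agreeable $d$-toroidal society $S$ satisfies
\[
\frac{a(S)}{|S|}\ge\Big(\frac{k-1}{k}\Big)^d\exp\big(-12k^{k+2}\log m\,\log^2(2kd)\big).
\]
Consequently, for fixed $k$ and $m$,
\[
\lim_{d\to\infty}\alpha(k,m,d)^{1/d}=\frac{k-1}{k}.
\]
\end{theorem}

\begin{proof}
Take $h=k$ in Proposition \ref{prop:general}, and use $\rho(k,k)\ge k^{-k}$. Example \ref{ex:uniform} supplies the upper bound needed for the limit.
\end{proof}

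\subsection{Consequences of the bound.}

For every pair $m>k$, Theorem \ref{thm:main} improves Theorem \ref{thm:product} by a factor $(m/k)^{d-o(d)}$ as $d\to\infty$. It needs no assumption on the size of the society. For fixed $k$, the limit is unchanged even if $m$ grows with $d$, provided that $\log m=o(d/\log^2d)$. For small $d$, however, Theorem \ref{thm:product} gives the better number.

The cylindrical societies of \cite{MSWY} combine a circular issue with a linear one, on which voters approve of nonempty closed bounded intervals. Adding linear issues costs little.

\begin{corollary}
Let $2\le k\le m$. A $(k,m)$-agreeable product society with $d\ge1$ circular issues and $\ell\ge1$ linear issues has agreement proportion at least $(2\ell)^{-\log_2m}$ times the bound in Theorem \ref{thm:main}.
\end{corollary}

\begin{proof}
A finite family of axis-parallel boxes in $\R^\ell$ with at most $\nu$ pairwise disjoint members can be pierced by
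\[
\nu\binom{\lfloor\log_2\nu\rfloor+\ell-1}{\ell-1}\le(2\ell)^{\log_2\nu}
\]
points \cite[Theorem 1.2]{REK}; see also \cite{Karolyi}. For the projections of the approval sets onto the linear issues, we have $\nu<m$. So some point of $\R^\ell$ is acceptable to a fraction at least $(2\ell)^{-\log_2m}$ of the voters. Apply Theorem \ref{thm:main} to these voters on the circular issues.
\end{proof}

Following \cite{SZ}, we may also ask how many platforms must be offered so that every voter approves of at least one. This is the \emph{piercing number} of the society.

\begin{corollary}
Let $2\le k\le m$ and $d\ge2$. The largest piercing number of a $(k,m)$-agreeable $d$-toroidal society lies between
\[
\Big(\frac k{k-1}\Big)^d\qquad\text{and}\qquad\Big(\frac k{k-1}\Big)^d d^{\,C_k\log m\log d},
\]
for a constant $C_k$ depending only on $k$.
\end{corollary}

\begin{proof}
The piercing number is at least $|S|/a(S)$, so Example \ref{ex:uniform} gives the lower bound.

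Let $\varepsilon$ be the bound of Theorem \ref{thm:main} with $km$ in place of $m$. If we replace each voter by any number of copies, the new society is $(k,km)$-agreeable, because any $km$ of its voters include $k$ copies of one voter or copies of $m$ different voters. So for every probability distribution on $V$, some platform is approved with probability at least $\varepsilon$. By the minimax theorem, some finitely supported distribution on platforms gives every $A_v$ measure at least $\varepsilon$. By the $\varepsilon$-net theorem \cite{HW}, the approval sets can then be pierced by $O((D/\varepsilon)\log(2D/\varepsilon))$ points, where $D$ is the VC-dimension of boxes in $\T^d$. Finally, $D=O(d\log d)$ by \cite{GLM}.
\end{proof}

\section{Agreement in Large Groups.}\label{sec:large}

Theorem \ref{thm:main} says little when $k$ is large compared with $\log d$. Yet that is the range in which one can hope to satisfy a fixed share of the voters. We now cover all $k$ and $d$ at once, at the price of a constant factor in the exponent.

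\begin{theorem}\label{thm:uniform}
For every $\lambda\ge2$ there is a constant $C_\lambda$ such that, for all $k\ge2$, $d\ge1$, and $2k\le m\le\lambda k$,
\[
\frac{\Psi}{32}\le\log\frac1{\alpha(k,m,d)}\le C_\lambda\Psi,
\qquad\text{where}\quad
\Psi=1+\frac dk\log\Big(2+\frac k{\log2d}\Big).
\]
\end{theorem}

\subsection{A counting bound.}

When $k$ is large, half the members of an agreeing group already determine much of a platform on which the group agrees.

\begin{lemma}\label{lem:count}
If $2\le k\le m\le\lambda k$, then
\[
\log\frac1{\alpha(k,m,d)}\le\Big(3+\frac{12d}k\Big)\log(2e\lambda)+\frac{6d}k\log k.
\]
\end{lemma}

\begin{proof}
Let $S$ be $(k,m)$-agreeable with $|S|\ge m$, and put $r=\lfloor k/2\rfloor$. Let $W$ be a set of at least $m$ voters and $I$ a set of $n\ge1$ issues. Call $J\subseteq I$ \emph{large} if $|J|\ge n/3$, with the added requirement that $J=I$ when $n\le r$. Let $\beta$ be the greatest proportion of $W$ that approves of a single choice of points on a large set of issues. We first show that
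\begin{equation}\label{eq:beta}
\beta\ge(2e\lambda)^{-2}k^{-2n/k}.
\end{equation}

Orient the circle, so that each proper arc has an initial point, and let the initial point of $\T$ be $0$. If finitely many closed arcs intersect, then the initial point of one of them lies in all of them. So if $k$ voters agree, we can assign each issue of $I$ to one of them whose initial point on that issue is acceptable to all $k$. The $r$ voters with the most assigned issues together hold a large set of issues.

Draw a random sequence of $m$ distinct members of $W$. Fix $k$ of the $m$ places, fix $r$ of these $k$, and fix an assignment of a large set of issues to the $r$ places. The number of such choices is at most
\[
\binom mk\binom kr(r+1)^n\le(2e\lambda)^kk^n.
\]
The voters in the $r$ places determine a point on each assigned issue. The probability that all $k$ voters approve of these points is at most $\beta^{k-r}$, since removing approving voters from $W$ cannot increase the proportion who approve. By agreeability, this event always occurs for at least one choice. Hence $1\le(2e\lambda)^kk^n\beta^{k/2}$, which is \eqref{eq:beta}.

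Now start with all voters and all issues. Repeatedly use \eqref{eq:beta} to settle a large set of the remaining issues, and keep only the voters who approve. Stop when no issues remain or fewer than $m$ voters remain. The successive values of $n$ sum to at most $3d$. Every round except possibly the last has $n>k/2$, so there are at most $1+6d/k$ rounds. The final set $W$ thus satisfies
\[
|W|\ge(2e\lambda)^{-2-12d/k}\,k^{-6d/k}\,|S|.
\]
If no issues remain, then $a(S)\ge|W|$. Otherwise $|W|<m\le\lambda k\le\lambda a(S)$. In both cases $a(S)\ge|W|/\lambda$, and the lemma follows.
\end{proof}

\subsection{Combining the bounds.}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Write $\alpha=\alpha(k,m,d)$, $L=\log2d$, $x=k/L$, and $\Lambda=\log(2+x)$.

We begin with the upper bound. If $k\ge L^2$, then $\Lambda\ge\frac12\log k$. If $k<32\Lambda$, then $\Lambda\ge\frac1{32}\log k$. In both cases Lemma \ref{lem:count} suffices. So suppose that $32\Lambda\le k<L^2$, and let $h=\lfloor k/(16\Lambda)\rfloor$. Then $2\le h\le k/8$ and $h\ge k/(32\Lambda)$. By Lemma \ref{lem:knife},
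\[
\rho(k,h)\ge\exp\big(-\tfrac k2e^{-\Lambda}\big)\ge e^{-L/2}=(2d)^{-1/2}.
\]
Proposition \ref{prop:general} now gives
\[
\log\frac1\alpha\le\frac{64d\Lambda}k+12k^2\sqrt{2d}\,\log(\lambda k)\log^2(2kd).
\]
Since $k<L^2$, the last term is $O_\lambda(d/L^2)$, and hence $O_\lambda(d/k)$.

For the lower bound, it is enough to show that $\log(1/\alpha)$ is at least $\log2$ and at least $d\Lambda/(16k)$. The first inequality comes from a society of two equal camps, each unanimous, with disjoint approval sets. If $x<2$, the second follows from Example \ref{ex:uniform}, which gives $\log(1/\alpha)\ge d/k$.

Suppose then that $x\ge2$, and let $h=\lceil4k/\log x\rceil$. We have $2\le h\le8k/\log x\le16k/\Lambda$ and
\[
h\,4^{-k/h}\ge\frac{4k}{\sqrt x\,\log x}\ge L.
\]
We claim that $U(h,M)$ is $(k,2k)$-agreeable. Given $2k$ voters, keep each independently with probability $1/2$. With probability greater than $1/2$, at least $k$ are kept. On a fixed issue, let $n_j$ of the $2k$ voters reject the point $j/h$, for $0\le j<h$. No gap contains two of these points. So $\sum n_j\le2k$, and the events that the various points are rejected by a kept voter are independent. By convexity, the probability that all $h$ points are rejected is
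\[
\prod_j(1-2^{-n_j})\le\exp\Big(-\sum_j2^{-n_j}\Big)\le\exp\big(-h4^{-k/h}\big)\le\frac1{2d}.
\]
So in some outcome at least $k$ voters are kept and they share a point on every issue. This proves the claim. By Example \ref{ex:uniform}, $\log(1/\alpha)\ge d/h\ge d\Lambda/(16k)$.
\end{proof}

\begin{corollary}
Fix $\lambda\ge2$, and let $k\ge2$ and $m$ depend on $d$ with $2k\le m\le\lambda k$. Then $\alpha(k,m,d)$ stays bounded away from zero as $d\to\infty$ if and only if $k=\Omega(d\log d)$.
\end{corollary}

\begin{proof}
The quantity $\Psi$ decreases as $k$ increases, and it is bounded when $k$ is a constant multiple of $d\log2d$. Conversely, suppose that $\Psi$ is bounded. Then $k=\Omega(d)$, so $\log(2+k/\log2d)=\Omega(\log d)$, and hence $k=\Omega(d\log d)$.
\end{proof}

For $m=k$, Theorem \ref{thm:product} and Example \ref{ex:uniform} place the corresponding threshold at $k$ of order $d$. The larger order $d\log d$ is also that of the VC-dimension of boxes on the torus, found by Gillibert, Lachmann, and M\"ullner \cite{GLM}.

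\section{Societies with a Polynomial Loss.}\label{sec:loss}

We return to fixed $k$ and $m$. On one issue, passing from $(k,k)$-agreeability to $(k,m)$-agreeability costs a factor $m/k$. In view of Theorem \ref{thm:main}, one might guess that the cost stays bounded as issues are added. In general it does not.

\begin{theorem}\label{thm:loss}
For every $k\ge3$ there are $c_k>0$ and $m_0(k)$ with the following property. If $m\ge m_0(k)$ and $d$ is sufficiently large in terms of $k$ and $m$, then
\[
\alpha(k,m,d)\le\Big(\frac{k-1}k\Big)^d d^{-c_k\log m}.
\]
\end{theorem}

The society will consist of many parties, each of them $(k,k)$-agreeable. Voters from different parties will usually be able to agree, but no platform will draw appreciable support from more than a small share of the parties.

Fix $k\ge3$ and $m$, and put
\[
s=\Big\lceil\frac m{k-1}\Big\rceil,\qquad Q=k(2k+5),\qquad\gamma=\frac17\log_Q\frac s{k-1}.
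\]
Choose $m_0(k)$ and $c_k$ so that $m\ge m_0(k)$ implies $\gamma\ge5$ and $\gamma\ge10c_k\log m$. For large $d$, let
\[
N=\lfloor d^{1/5}\rfloor,\qquad B=\lfloor N^{3/2}\rfloor,\qquad P=\lfloor N^\gamma\rfloor.
\]
Split the issues into $B$ \emph{blocks}, each with at least $N^3$ issues. There will be $P$ parties. In this section, implied constants may depend on $k$ and $m$.

\subsection{Choosing the parties.}

Rescale the circle to $\R/kN\Z$, and call its integer points \emph{positions}. Two positions are \emph{close} if their difference is congruent modulo $N$ to an integer of absolute value at most $k+2$. Each position is close to at most $Q$ positions, itself included. So we can color the positions with $Q$ colors in such a way that distinct close positions have different colors.

\begin{lemma}\label{lem:parties}
For large $d$, we can give each party $\tau$ a position $a_b^\tau$ in each block $b$ so that the following hold.
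\begin{enumerate}
\item Among any $s$ parties there are $k$ whose positions, in each block, are either all equal or not pairwise close.
\item For any positions $f_1,\dots,f_B$, fewer than $N^2$ parties $\tau$ have $a_b^\tau\ne f_b$ for every $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all positions uniformly and independently. The probability that (2) fails is at most
\[
P^{N^2}(kN)^B\Big(1-\frac1{kN}\Big)^{N^2B}\le\exp\big(O(N^2\log N)-NB/k\big),
\]
which tends to $0$.

Suppose that a set $Z$ of $s$ parties violates (1). Assign each $k$-subset of $Z$ to a block in which its positions are pairwise close and not all equal. Let $Z_b$ be the union of the subsets assigned to $b$. We bound $\sum|Z_b|$ from below by the method of Hansel \cite{Hansel}. Pick an independent random color for each block, and retain $\tau\in Z$ if $a_b^\tau$ has the picked color for every $b$ with $\tau\in Z_b$. No $k$-subset is retained in full. Taking expectations and using convexity, we obtain
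\[
k-1\ge\sum_{\tau\in Z}Q^{-|\{b\,:\,\tau\in Z_b\}|}\ge s\,Q^{-\frac1s\sum_b|Z_b|}.
\]
Thus $\sum_b|Z_b|\ge7\gamma s$.

Join two members of $Z_b$ if their positions in block $b$ are close. Every component of this graph has at least $k\ge3$ vertices, so the graph has a spanning forest $F_b$ with at least $\frac23|Z_b|$ edges.

Now fix $Z$ in advance. At most $\binom sk$ of the sets $Z_b$ are nonempty. So, if we disregard the names of the blocks, there are $O(1)$ possible lists of nonempty pairs $(Z_b,F_b)$. In a given block, the probability that all edges of a given forest with $e$ edges join close positions is at most $(Q/N)^e$. After summing over the choice of block, each pair contributes a factor
\[
O\big(N^{3/2-\frac23|Z_b|}\big)=O\big(N^{-|Z_b|/6}\big),
\]
because $|Z_b|\ge3$. Different blocks are independent, so $Z$ violates (1) with probability $O(N^{-7\gamma s/6})$. There are at most $N^{\gamma s}$ choices of $Z$. Hence the probability that (1) fails also tends to $0$.
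\end{proof}

\subsection{Choosing the voters.}

A position $a$ cuts the circle into $k$ disjoint open arcs, the first slightly long and the second slightly short:
\begin{gather*}
J_1(a)=(a,\,a+N+1),\qquad J_2(a)=(a+N+1,\,a+2N),\\
J_j(a)=(a+(j-1)N,\,a+jN)\qquad(3\le j\le k).
\end{gather*}
A \emph{profile} consists of a party $\tau$ and, for each issue $i$, a \emph{label} $z_i\in\{1,\dots,k\}$ and a \emph{shift} $\omega_i\in\{0,\frac1d,\dots,\frac{d-1}d\}$. Its gap on an issue $i$ of block $b$ is $J_{z_i}(a_b^\tau)+\omega_i$.

Let $\delta=1/(4k^2N)$. A profile is \emph{admissible} if in every block a fraction at least $1/k-\delta$ of its labels equal $1$. The society $S$ has one voter for each admissible profile.

We use Hoeffding's inequality \cite{Hoeffding}: the average of $n$ independent random variables with values in $[0,1]$ exceeds its mean by $\delta$ or more with probability at most $e^{-2\delta^2n}$, and the same bound holds for falling short of the mean. For $n\ge N^3$, this bound is at most
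\[
\theta=e^{-N/(8k^4)}.
\]
A random profile is therefore inadmissible with probability at most $B\theta$. For large $d$, at least half of all profiles are voters, and in particular $|S|\ge m$.

\begin{lemma}\label{lem:agreeable}
For large $d$, the society $S$ is $(k,m)$-agreeable.
\end{lemma}

\begin{proof}
Suppose that the gaps of $k$ voters cover the circle on some issue. We show that their positions in the block of that issue are pairwise close and not all equal.

List the initial points of the gaps in cyclic order. No gap is longer than $N+1$, so the distances between consecutive initial points have the form $N+e_j$, with $e_j\le1$ and $\sum e_j=0$. Any sum of some of the $e_j$ then has absolute value at most $k$. Each initial point differs from the corresponding position by a multiple of $N$ plus a number in $[0,2)$. So the positions are pairwise close.

Suppose that they all equal $a$. If the labels are distinct, then the gaps are open arcs of total length $kN$, and these cannot cover the circle. If some label $j$ is missing, then none of the gaps contains the terminal point of $J_j(a)$, since all shifts lie in $[0,1)$. Both cases are impossible, so the positions are not all equal.

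It follows that any $k$ voters from one party agree. A group of $m$ voters that does not contain $k$ from one party meets at least $s$ parties. By Lemma \ref{lem:parties}(1), it too contains $k$ voters who agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
By Lemma \ref{lem:agreeable}, it remains to bound $a(S)/|S|$. Put $q=1-1/k$, and fix a platform $x$.

On issue $i$, there is at most one shift $\omega$ for which $x_i-\omega$ is a position. For every other shift, and for every $a$, the point $x_i-\omega$ lies in exactly one of the arcs $J_j(a)$. So a random profile from any given party approves of $x_i$ with probability between $q$ and $q+1/(kd)$. The issues are independent, so it approves of $x$ with probability at most
\begin{equation}\label{eq:party}
\Big(q+\frac1{kd}\Big)^d\le2q^d.
\end{equation}

Let $\varphi_i(a)$ be the proportion of shifts $\omega$ with $x_i\in J_1(a)+\omega$. A point that is not a position lies in $J_1(a)$ for exactly $N+1$ of the $kN$ positions $a$. Hence the average of $\varphi_i(a)$ over $a$ is at least
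\[
\Big(1-\frac1d\Big)\frac{N+1}{kN}\ge\frac1k+\frac1{2kN}.
\]
Each block $b$ therefore has a position $f_b$ such that the average of $\varphi_i(f_b)$ over the issues of the block is at least $1/k+1/(2kN)$.

Consider a party $\tau$ with $a_b^\tau=f_b$ for some $b$. Condition a random profile from this party on approving of $x$. Its labels are still independent, and for $i$ in block $b$,
\[
\Pr(z_i=1\mid\text{approves of }x)\le\frac{(1-\varphi_i(f_b))/k}{q}=\frac{1-\varphi_i(f_b)}{k-1}.
\]
The average of these probabilities over the block is at most
\[
\frac1k-\frac1{2k(k-1)N}\le\frac1k-2\delta.
\]
By Hoeffding's inequality, the conditioned profile is admissible with probability at most $\theta$.

By Lemma \ref{lem:parties}(2), this applies to all but at most $N^2$ parties. Using \eqref{eq:party} and the fact that at least half of all profiles are voters, we conclude that
\[
\frac{a(S)}{|S|}\le4q^d\Big(\frac{N^2}P+\theta\Big)=O\big(q^dN^{2-\gamma}\big).
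\]
Since $\gamma\ge5$, we have $N^{2-\gamma}=O(d^{-3\gamma/25})$. So for large $d$ the agreement proportion is at most $q^dd^{-\gamma/10}\le q^dd^{-c_k\log m}$.
\end{proof}

\subsection{The remaining gap.}

In the range of Theorem \ref{thm:loss}, we now know that
\[
\log\frac1{\alpha(k,m,d)}-d\log\frac k{k-1}
\]
lies between multiples of $\log m\log d$ and $\log m\log^2d$, with constants depending only on $k$. We have not determined its exact order. For $k=2$, the halving idea of \cite{Karolyi} removes the extra logarithm from the upper estimate.

\begin{proposition}
For all $m\ge2$ and $d\ge1$, we have $\alpha(2,m,d)\ge2^{-d-1}(4d)^{-\log_2m}$.
\end{proposition}

\begin{proof}
Take $h=2$ and $\eta=1/(4d)$. Let $\nu(W)$ be the largest number of pairwise disagreeing voters in $W$, so that $\nu(V)<m$. If $W$ is divided on some issue, then it has subsets $X$ and $Y$, each of size at least $\eta|W|$, such that no member of $X$ agrees with a member of $Y$. Then $\nu(X)+\nu(Y)\le\nu(W)$, and we pass to whichever subset has the smaller value of $\nu$. After at most $\log_2m$ steps, we reach a set that is divided on no issue. By Lemma \ref{lem:frame}, at least half of its members reject at most one of two listed points on every issue. A random platform formed from these points gives the bound.
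\end{proof}

We expect that a polynomial correction suffices for every $k$, so that the societies of Theorem \ref{thm:loss} are the worst possible up to the constant in the exponent.

\begin{conjecture}
For every $k\ge3$ there is a constant $C_k$ such that, for all $m\ge k$ and $d\ge2$,
\[
\alpha(k,m,d)\ge\Big(\frac{k-1}k\Big)^d d^{-C_k\log m}.
\]
\end{conjecture}

\begin{thebibliography}{99}

\bibitem{ALZ} M. Abrahams, M. Lippincott, T. Zell, On $(2,3)$-agreeable box societies, arXiv:0908.3692.

\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman, S. Moran, A theory of PAC learnability of partial concept classes, \emph{Proc. 62nd IEEE Symposium on Foundations of Computer Science} (2021).

\bibitem{Berg} D. E. Berg, S. Norine, F. E. Su, R. Thomas, P. Wollan, Voting in agreeable societies, \emph{Amer. Math. Monthly} \textbf{117} (2010) 27--39.

\bibitem{DS} L. E. Dubins, E. H. Spanier, How to cut a cake fairly, \emph{Amer. Math. Monthly} \textbf{68} (1961) 1--17.

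\bibitem{GLM} P. Gillibert, T. Lachmann, C. M\"ullner, The VC-dimension of axis-parallel boxes on the torus, arXiv:2004.13861.

\bibitem{Hansel} G. Hansel, Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables, \emph{C. R. Acad. Sci. Paris} \textbf{258} (1964) 6037--6040.

\bibitem{Hardin} C. S. Hardin, Agreement in circular societies, \emph{Amer. Math. Monthly} \textbf{117} (2010) 40--49.

\bibitem{HW} D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, \emph{Discrete Comput. Geom.} \textbf{2} (1987) 127--151.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} \textbf{58} (1963) 13--30.

\bibitem{HY} W. Huang, X. Ye, A local variational relation and applications, \emph{Israel J. Math.} \textbf{151} (2006) 237--279.

\bibitem{Karolyi} G. K\'arolyi, On point covers of parallel rectangles, \emph{Period. Math. Hungar.} \textbf{23} (1991) 105--107.

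\bibitem{KL} D. Kerr, H. Li, Independence in topological and $C^*$-dynamics, \emph{Math. Ann.} \textbf{338} (2007) 869--926.

\bibitem{MSWY} K. Mazur, M. Sondjaja, M. Wright, C. Yarnall, Approval voting in product societies, \emph{Amer. Math. Monthly} \textbf{125} (2018) 29--43.

\bibitem{REK} W. Rao, T. Eom, M. Kim, Piercing boxes and products of trees, arXiv:2610.16703.

\bibitem{SZ} F. E. Su, S. Zerbib, Piercing numbers in approval voting, arXiv:1710.09493.

\end{thebibliography}

\end{document}
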